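# When Personalized Momentum Can Remove Client Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**—In pFedMo, workers run plain Nesterov iterations, and the aggregator counters non-i.i.d. data only by choosing each worker's initial model and momentum. We ask what the best rule of this kind can achieve when the learning rate $\eta$, momentum factor $\gamma\in(0,1)$ and aggregation period $\tau$ are fixed. We assume exact local gradients, full participation, and $\beta$-smooth losses with $\eta\beta<1$. We prove that client drift can be removed for every period if and only if $\eta\beta\le\big(\frac{1-\gamma}{1+\gamma}\big)^2$. Above this threshold, for every sufficiently long period, two strongly convex federations with different minimizers give identical replies to every aggregator. Our algorithm, ProbeMo, contrasts two runs of a worker that are offset by one iteration. For short periods, such as $\eta\beta\tau\le(1-\gamma)/2$, it has an $\mathcal O(1/K)$ non-convex rate. For such periods and convex losses whose average has condition number $\kappa$, it needs $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ expected rounds. Both bounds are dimension-free and need no heterogeneity assumption. If the losses are also Lipschitz, drift is removable for every period on both sides of the threshold.

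**Index Terms**—Federated learning, Momentum, Personalization, Client drift, Identifiability

## 1 Introduction

Federated Learning (FL) [2] trains a model on data that stay on edge devices. To save communication, each worker performs several iterations between aggregations. On non-i.i.d. data these iterations pull the workers toward different points. At a fixed learning rate, this *client drift* leaves an error that further rounds of averaging do not remove [6], [7], [8].

The established cures change the worker's computation, for example by adding a control variate [3], [5]. Fu, Yang, Hu and Bao [1] take another route in pFedMo. Their workers run unmodified Nesterov Accelerated Gradient (NAG), and the aggregator sends each worker a personalized model and a personalized momentum. However, their guarantee [1, Theorem 3] applies only to accuracies above a positive threshold. This raises a question about the architecture itself:

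*Can any choice of personalized models and momenta make unmodified NAG workers solve the global problem exactly?*

The difficulty is that a reply mixes $\tau$ gradients, taken at points that the aggregator does not see. Our starting observation is that momentum lets the aggregator **test a guess** of one gradient. It performs the first iteration itself, using the guess, and asks the worker to continue. If the guess is right, this run is the ordinary run shifted by one iteration. The two replies then overlap, because a momentum state remembers the previous iterate.

With exact gradients, $\beta$-smooth losses, $\eta\beta<1$ and $\gamma\in(0,1)$, we obtain three results.

- **A sharp threshold.** Drift is removable for every $\tau$ exactly when $\eta\beta\le\big(\frac{1-\gamma}{1+\gamma}\big)^2$. Otherwise there is an explicit $\tau_*$ such that it is removable for $\tau<\tau_*$ and not removable for $\tau>2\lceil\tau_*\rceil$.
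- **Full rates for short periods.** For short periods, ProbeMo matches, up to absolute constants, the rate of centralized gradient descent on non-convex problems. It matches Nesterov's rate when the local losses are convex and their average is strongly convex.
- **No threshold for Lipschitz losses.** Under the Lipschitz assumption of [1], a worker's replies determine its gradient for every $\tau$. If the loss is also convex, two rounds estimate a gradient to any prescribed expected accuracy.

Section 2 reviews earlier work, Section 3 presents the algorithm, and Section 4 states the theorems. Section 5 gives examples and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Client Drift and Personalized Initialization

Charles and Konečný [6] describe the fixed-point bias of local methods on quadratics. Wang [8] determines its exact trade-off with conditioning for shared spectral filters, and Glasgow, Yuan and Ma [7] prove lower bounds for FedAvg. These results concern prescribed aggregation rules. Our Theorem 3 binds every aggregator.

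FedInit [9] personalizes the initial model, and its Theorem 1 retains a heterogeneity term at a fixed learning rate. Richardson–Romberg extrapolation [10] reduces the bias by combining different learning rates. SCAFFOLD [3], FedSplit [4] and ProxSkip [5] converge exactly, the last in $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ rounds, but they alter the local update.

### 2.2 Momentum in Federated Learning

Analyses of averaged local momentum [11], [12] assume bounded heterogeneity and keep a corresponding error term. Mime [13] and FedAvg-M [14] insert a server momentum into every local iteration. We know of no published method that converges exactly on general heterogeneous smooth losses with unmodified NAG workers and fixed $(\eta,\gamma,\tau)$, for general $\tau$.

Charles and Rush [15] study when iterated gradient maps are conservative. Multi-step gradient inversion [16] uses surrogates for the hidden trajectory. We ask whether the iterated map *determines* a single step. Without momentum it need not, by the classical non-uniqueness of iterative roots [17].

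### 2.3 Techniques from Other Areas

Theorem 1(b) is a discrete Sturm comparison. Theorem 2 uses the potential argument of EF21 [20], randomized debiasing [21], and acceleration by optimism [22]. The counterexample in Theorem 3 is a dissipative version of the periodic piecewise-linear maps of Beardon, Bullett and Rippon [18]; see Lagarias and Rains [19, Example 3.2]. Theorem 4 uses the descent property of the concave–convex procedure [23]. Theorem 5 is analogous to the high-velocity limit in inverse scattering [24].

## 3 Algorithm Design

### 3.1 Problem Formulation

There are $N$ workers with losses $F_i:\mathbb R^d\to\mathbb R$ and weights $p_i>0$ summing to one. The global loss is $F=\sum_ip_iF_i$.

In one *round*, the aggregator sends each worker a state $(x,y)$, consisting of a model and a momentum. It receives the worker's state after $\tau$ iterations. It knows $\eta,\gamma,\tau$, the weights and the constants of the loss class, and has no other information about the losses. It may use unlimited memory, computation and randomness. Once its server-side data are fixed, pFedMo is one such aggregator.

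We call drift **removable** on a class if some aggregator produces outputs $w$ with $\mathbb E\|\nabla F(w)\|\to0$ for every federation in the class with $\inf F>-\infty$.

**TABLE 1: Key Notations**

| Symbol | Meaning |
|---|---|
| $\eta,\gamma,\tau$ | learning rate, momentum factor, period ($\tau\ge2$) |
| $S_t,\ S$ | $S_t=(1-\gamma^t)/(1-\gamma)$ and $S=S_\tau$ |
| $\theta$ | $(1+\eta\beta S)^{\tau-1}-1$ |
| $\chi$ | $\big((1-\gamma)/(1+\gamma)\big)^2$ |
| $\Phi,\ \mathcal R$ | one iteration, and one round $\mathcal R=\Phi^\tau$ |
| $w_k,\ c_i^k$ | global model, and estimate of $\nabla F_i(w_k)$ |

### 3.2 ProbeMo Algorithm

#### 3.2.1 Worker Update

A worker with loss $f$ runs the update of [1]. With $G(x)=x-\eta\nabla f(x)$,

$$y^{t+1}=G(x^t),\qquad x^{t+1}=(1+\gamma)y^{t+1}-\gamma y^t.\tag{1}$$

This defines $\Phi$. A state reveals the preceding momentum:

$$y^t=y^{t+1}-(x^{t+1}-y^{t+1})/\gamma.\tag{2}$$

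#### 3.2.2 Contrast Function

Let $c$ be a guess of $\nabla f(x)$. In an *anchor* round, the aggregator sends $(x,y)$ and receives $(x_a,y_a)$. In a *probe* round, it sends

$$\big((1+\gamma)(x-\eta c)-\gamma y,\ \ x-\eta c\big)\tag{3}$$

and receives $(x_c,y_c)$. The contrast is

$$\Gamma_{x,y}(c)=\frac1{\eta S}\Big(y_c-\frac{x_c-y_c}{\gamma}-y_a\Big).\tag{4}$$

One anchor serves any number of probes.

Call the period **short** if $\eta\beta S(\tau-1)\le\frac12$. Define the **critical period**

$$\tau_*=\begin{cases}\infty,&\eta\beta\le\chi,\\[2pt] \pi\Big/\arcsin\sqrt{\dfrac{\eta\beta-\chi}{1-\chi}},&\eta\beta>\chi.\end{cases}\tag{5}$$

This is the duration of half an oscillation of (1) on a quadratic of curvature $\beta$. The case $\eta\beta=\chi$ is critical damping. Define also

$$U_0=0,\quad U_1=1,\quad U_{t+1}(r)=r\big((1+\gamma)U_t(r)-\gamma U_{t-1}(r)\big).\tag{6}$$

For $\tau<\tau_*$, put $\sigma=U_\tau(1-\eta\beta)/S$ and $\nu=\sigma^2/(4(1+\theta)^2)$. Let $\mathcal N$ be a $\nu$-net of the unit ball with $|\mathcal N|\le(3/\nu)^d$.

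**Algorithm 1: Refinement of a guess $c$, given an anchor**

1. If the period is short, repeat $c\leftarrow c+\Gamma(c)$ four times and return $c$.
2. Otherwise, for $\tau<\tau_*$, set $\varrho=\|\Gamma(c)\|/\sigma$. Return the point of $c+\varrho\mathcal N$ with the smallest $\|\Gamma\|$, breaking ties in a fixed order.

A refinement uses $n=4$ probes in the first case and $n=1+|\mathcal N|$ in the second.

#### 3.2.3 Aggregator Update

The aggregator keeps one guess per worker, so the states (3) are personalized. A bar denotes the average over workers with weights $p_i$. The accelerated mode is for $\mu$-strongly convex $F$ and uses $\kappa=\beta/\mu$ and $\alpha=1/(4\sqrt\kappa)$.

**Algorithm 2: ProbeMo**

Set $z_0=w_0$ and $c_i^0=0$. For $k=1,\dots,K$:

1. In *plain mode*, set $J=1$ and $w_k=w_{k-1}-\bar c^{k-1}/(2\beta)$. In *accelerated mode*, draw a fresh $J\ge1$ with $\Pr(J=j)=2^{-j}$ and set
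$$w_k=\frac{(1+\alpha)w_{k-1}+\alpha z_{k-1}-\bar c^{k-1}/(16\beta)}{1+2\alpha}.$$
2. Run an anchor round from $(w_k,w_k)$.
3. For all workers in parallel, refine $c_i^{(0)}=c_i^{k-1}$ successively into $c_i^{(1)},\dots,c_i^{(J)}$. Set $c_i^k=c_i^{(J)}$.
4. In accelerated mode, set
$$\hat g_k=\bar c^{(0)}+\sum_{j=1}^J2^{j-1}\big(\bar c^{(j)}-\bar c^{(j-1)}\big),\qquad z_k=\frac{z_{k-1}+\alpha(w_k-\hat g_k/\mu)}{1+\alpha}.$$

## 4 Theoretical Results

### 4.1 Preliminaries

We number the assumptions as in [1].

**Assumption 1** ($\rho$-Lipschitz). $\|\nabla F_i(x)\|\le\rho$ for all $x,i$.

**Assumption 2** ($\beta$-smooth). Each $\nabla F_i$ is $\beta$-Lipschitz.

**Assumption 3** (Bounded diversity). $\|\nabla F_i(x)-\nabla F(x)\|\le\delta$ for all $x,i$.

Assumption 2, $0<\eta\beta<1$ and $0<\gamma<1$ hold throughout. Assumption 1 is used only in Section 4.5. Assumption 3 appears only in a lower bound.

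### 4.2 Virtual Iteration

Suppose (1) is run with arbitrary vectors $g_j$ in place of $\nabla f(x^j)$. Induction gives

$$y^t=y^0+S_t(x^0-y^0)-\eta\sum_{j=0}^{t-1}S_{t-j}\,g_j,\tag{7}$$

$$x^t=x^0+\gamma S_t(x^0-y^0)-\eta\sum_{j=0}^{t-1}S_{t+1-j}\,g_j.\tag{8}$$

Let $(x^t,y^t)$ be the anchor run from $(x,y)$. View the probe as a run $(\hat x^t,\hat y^t)$ from the same state, whose first iteration is *virtual* and uses $g_0=c$. Its reply is $(\hat x^{\tau+1},\hat y^{\tau+1})$. By (2), the contrast equals $(\hat y^\tau-y^\tau)/(\eta S)$. Hence (7) gives

$$\Gamma_{x,y}(c)=\nabla f(x)-c-\sum_{t=1}^{\tau-1}\frac{S_{\tau-t}}S\big(\nabla f(\hat x^t)-\nabla f(x^t)\big).\tag{9}$$

If $c=\nabla f(x)$, the runs coincide and the contrast is zero, however far the worker drifts.

### 4.3 Convergence Analysis

We first show that the contrast measures the error of a guess.

**Theorem 1.** *Let $f$ be $\beta$-smooth, possibly non-convex, and let $e=\nabla f(x)-c$.*

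*(a) $\|\Gamma_{x,y}(c)-e\|\le\theta\|e\|$.*

*(b) If $\tau<\tau_*$, then $\sigma>0$ and $\|\Gamma_{x,y}(c)\|\ge\sigma\|e\|$.*

*(c) If the period is short or $\tau<\tau_*$, Algorithm 1 returns a guess with error at most $\|e\|/4$.*

*Proof.* Given in Appendix A. □

We then turn refinement into optimization. Let $E_0=\sum_ip_i\|\nabla F_i(w_0)\|^2$.

**Theorem 2.** *Suppose the period is short or $\tau<\tau_*$.*

*(a) Plain mode uses $(n+1)K$ rounds and satisfies*
$$\frac1K\sum_{k=0}^{K-1}\|\nabla F(w_k)\|^2\le\frac{4\beta(F(w_0)-\inf F)+2E_0}K.$$

*(b) Let each $F_i$ be convex, and let $F$ be $\mu$-strongly convex with minimizer $x^*$. Accelerated mode uses $(2n+1)K$ rounds in expectation and satisfies*
$$\mathbb EF(w_K)-F(x^*)\le\Big(1+\frac1{4\sqrt\kappa}\Big)^{-K}\Big(F(w_0)-F(x^*)+\frac\mu2\|w_0-x^*\|^2+\frac{E_0}{2\beta}\Big).$$

*Proof.* Given in Appendix B. □

For short periods, the round counts are $5K$ and $9K$. Part (b) thus attains the round complexity of ProxSkip without changing the workers. This order is optimal for unrelated losses within the linear-span model of Arjevani and Shamir [25]. For other periods below $\tau_*$, our $n$ is exponential in $d$, but it is independent of the accuracy, the heterogeneity and $\mu$.

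### 4.4 Limits of Personalization

When a worker can complete a full oscillation within a round, information can be lost.

**Theorem 3.** *Let $\eta\beta>\chi$, $m=\lceil\tau_*\rceil$ and $\tau>2m$. Put $h_j=\big(1-(1-\chi)\cos^2(\pi/j)\big)/\eta$. For every $\delta>0$, there are two federations of two strongly convex scalar workers, satisfying Assumptions 2 and 3, whose replies agree on every state. For any aggregator and any number of rounds, the output $w$ on one of them satisfies*
$$\mathbb E|w-x^*|\ge\frac\delta\beta\cdot\frac{h_m-h_{\tau-m}}{h_m+h_{\tau-m}}>0.$$

**Corollary 1.** *On $\beta$-smooth losses, drift is removable for every $\tau$ if and only if $\eta\beta\le\chi$. The same holds on $\beta$-smooth strongly convex losses. Moreover, if $\eta\beta\ge2\chi$, the dimension-free rates of Theorem 2 hold for $\tau\le0.7/\sqrt{\eta\beta}$, and drift is not removable for $\tau\ge12/\sqrt{\eta\beta}$.*

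Treating workers individually matters even when the learning rate is tiny. The next statement adapts the quadratic viewpoint of [6].

**Proposition 1.** *Let $\tau\ge3$. An aggregator that sends all workers the same state and sees only their average reply cannot remove drift on three strongly convex scalar quadratics.*

*Proofs.* Given in Appendix C. □

### 4.5 Lipschitz Losses

The losses in Theorem 3 have unbounded gradients. That is unavoidable.

**Theorem 4.** *Under Assumptions 1 and 2, and for every $\tau$, two possibly non-convex losses with the same round map have the same gradient everywhere. Drift is removable on this class.*

*Proof.* Given in Appendix D. □

Theorem 4 provides no rate. With convexity we obtain one by sending a large random momentum.

**Theorem 5.** *Let each $F_i$ be convex and satisfy Assumptions 1 and 2, and let $\tau$ be arbitrary. Set $y=x-\Lambda\zeta$, with $\Lambda>0$ and $\zeta$ uniform on $[0,1]^d$. Then worker $i$'s contrast satisfies*
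$$\mathbb E\|\Gamma_{x,y}(0)-\nabla F_i(x)\|\le6d\tau\rho\sqrt{\frac{\eta\rho\tau S}{\gamma\Lambda}}.\tag{10}$$
*Suppose $F$ has a minimizer within a known distance $D$ of $w_0$, and let $q\in(0,1)$. With probability at least $1-q$, an aggregator attains $F(w_K)-\min F\le8\beta D^2/(K+1)^2$ after $2K$ rounds. The required $\Lambda$ is polynomial in $K$, $d$ and $1/q$.*

*Proof.* Given in Appendix E. □

## 5 Numerical Examples

We report no experiments. The following examples can be checked by hand.

### 5.1 A Resonant Worker

Take $\gamma=\frac12$, $\eta=1$ and $\tau=7$. Let $f'(x)=\frac79x$ for $x\ge0$ and $f'(x)=\frac59x$ for $x<0$.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $x^t$ | 1 | −1/6 | −2/9 | −1/9 | −2/81 | 2/243 | 2/243 | 4/2187 |
| $y^t$ | 1 | 2/9 | −2/27 | −8/81 | −4/81 | −8/729 | 4/2187 | 4/2187 |

By Appendix C, a round multiplies *every* state by $4/2187$. The same is true when the two curvatures are exchanged. No aggregator can tell which side of the loss is steeper.

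### 5.2 Effects of Hyper-parameters

Take $\eta=0.01$, $\gamma=0.5$ and $\tau=20$, as in the convex experiments of [1]. The period is short for $\beta\le1.3$, and $\tau<\tau_*$ for $\beta\le13.2$. Theorem 3 applies for $21.6\le\beta<100$. Under Assumption 1, drift is removable for all $\beta<100$.

## 6 Conclusion

With exact gradients, smooth losses and $\eta\beta<1$, personalized momentum can remove drift from unmodified NAG workers at every period precisely when they are at least critically damped. Short periods allow centralized rates, and Lipschitz losses remove the damping restriction.

Several questions remain open. Without Assumption 1, we do not decide the periods $\tau_*\le\tau\le2\lceil\tau_*\rceil$. We do not know whether the exponential dependence on $d$ is necessary for non-short periods below $\tau_*$. Our results do not cover mini-batch noise, and they do not show that several local iterations are faster than one.

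## Appendix A: Proof of Theorem 1

**(a)** Let $b_t=\|\hat x^t-x^t\|$. Since $S_t$ increases with $t$, (8) gives
$$b_t\le\eta S\Big(\|e\|+\beta\sum_{j=1}^{t-1}b_j\Big),\qquad1\le t\le\tau-1.$$
By induction, $b_t\le\eta S(1+\eta\beta S)^{t-1}\|e\|$. Then (9) yields $\|\Gamma(c)-e\|\le\beta\sum_{t=1}^{\tau-1}b_t\le\theta\|e\|$.

**(b)** The characteristic polynomial of (6) is $\lambda^2-(1+\gamma)r\lambda+\gamma r$. Note that $1-\chi=4\gamma/(1+\gamma)^2$.

If $r\ge1-\chi$, the roots $\lambda_\pm$ are positive. Hence $U_t=\sum_{j=0}^{t-1}\lambda_+^j\lambda_-^{t-1-j}>0$ for $t\ge1$. If $r=(1-\chi)\cos^2\omega$ with $0<\omega<\pi/2$, the roots are $\sqrt{\gamma r}\exp(\pm\mathrm i\omega)$, and
$$U_t(r)=(\gamma r)^{(t-1)/2}\,\frac{\sin t\omega}{\sin\omega}.$$
Now fix $r=1-\eta\beta$. In the second case $\omega=\pi/\tau_*$. So in both cases $U_1,\dots,U_\tau>0$.

Let $a_t=\|\hat y^t-y^t\|$, so that $a_0=0$ and $a_1=\eta\|e\|$. For $t\ge1$, two applications of the triangle inequality give
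$$a_{t+1}=\|G(\hat x^t)-G(x^t)\|\ge r\|\hat x^t-x^t\|\ge r\big((1+\gamma)a_t-\gamma a_{t-1}\big).$$
Let $\epsilon_t\ge0$ be the difference between the two ends of this chain. Solving the linear recurrence gives
$$a_\tau=U_\tau a_1+\sum_{t=1}^{\tau-1}U_{\tau-t}\epsilon_t\ge U_\tau a_1.$$
Dividing by $\eta S$ proves (b).

**(c)** For a short period, $\theta\le\exp(1/2)-1<0.65$. By (a), each update multiplies the error by at most $\theta$, and $\theta^4<1/4$.

In the other case, put $M=1+\theta$. Parts (a) and (b) give $\|e\|\le\varrho\le M\|e\|/\sigma$. Some candidate therefore lies within $\nu\varrho$ of $\nabla f(x)$, and its contrast has norm at most $M\nu\varrho$. By (b), the selected candidate has error at most
$$M\nu\varrho/\sigma\le\nu M^2\|e\|/\sigma^2=\|e\|/4.\qquad\square$$

## Appendix B: Proof of Theorem 2

The round counts follow from $J=1$ and $\mathbb EJ=2$, respectively. Define $g_k=\nabla F(w_k)$ and
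$$E_k=\sum_ip_i\|c_i^k-\nabla F_i(w_k)\|^2,\qquad W_k=\sum_ip_i\|c_i^{k-1}-\nabla F_i(w_k)\|^2.$$
Theorem 1(c) and the triangle inequality give
$$E_k\le\frac{W_k}{16},\qquad W_k\le2E_{k-1}+2\sum_ip_i\|\nabla F_i(w_k)-\nabla F_i(w_{k-1})\|^2.\tag{11}$$

**(a)** Write $\bar c=\bar c^{k-1}$. Smoothness and $\|\bar c-g_{k-1}\|^2\le E_{k-1}$ give
$$4\beta\big(F(w_k)-F(w_{k-1})\big)\le-2\langle g_{k-1},\bar c\rangle+\tfrac12\|\bar c\|^2\le E_{k-1}-\|g_{k-1}\|^2-\tfrac12\|\bar c\|^2.$$
By (11), $E_k\le\frac18E_{k-1}+\frac1{32}\|\bar c\|^2$. Adding twice this inequality gives
$$4\beta F(w_k)+2E_k\le4\beta F(w_{k-1})+2E_{k-1}-\|g_{k-1}\|^2.$$
Summing over $k$ proves (a).

**(b)** Condition on the first $k-1$ iterations. Then $w_k$, $W_k$ and the whole sequence $\bar c^{(j)}$ are determined, and only $J$ is random.

We have $\|\bar c^{(j)}-g_k\|\le4^{-j}\sqrt{W_k}$ and $\Pr(J\ge j)=2^{1-j}$. The expectation of $\hat g_k$ is an absolutely convergent telescoping series, so $\mathbb E\hat g_k=g_k$. By Minkowski's inequality,
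$$\big(\mathbb E\|\hat g_k-\bar c^{k-1}\|^2\big)^{1/2}\le\sum_{j\ge1}2^{(j-1)/2}\cdot\frac54\cdot4^{1-j}\sqrt{W_k}\le2\sqrt{W_k}.\tag{12}$$

Define $\tilde z$ by the formula for $z_k$, with $\bar c^{k-1}$ in place of $\hat g_k$. Since $\alpha^2/\mu=1/(16\beta)$, Step 1 is equivalent to $w_k-w_{k-1}=\alpha(\tilde z-w_k)$. Put
$$\Delta_k=F(w_k)-F(x^*),\qquad B_k=F(w_{k-1})-F(w_k)-\langle g_k,w_{k-1}-w_k\rangle.$$
Then $\Delta_k-\Delta_{k-1}=\alpha\langle g_k,\tilde z-w_k\rangle-B_k$. Strong convexity gives $\Delta_k\le\langle g_k,w_k-x^*\rangle-\frac\mu2\|w_k-x^*\|^2$. Hence
$$(1+\alpha)\Delta_k-\Delta_{k-1}\le\alpha\langle g_k,\tilde z-x^*\rangle-\frac{\alpha\mu}2\|w_k-x^*\|^2-B_k.\tag{13}$$

Let $\psi(z)=\frac{\alpha\mu}2\|z-w_k\|^2+\frac\mu2\|z-z_{k-1}\|^2$. The quadratic $\alpha\langle\hat g_k,z\rangle+\psi(z)$ has minimizer $z_k$ and Hessian $(1+\alpha)\mu I$. Comparing its values at $\tilde z$ and $x^*$, and using $\psi(\tilde z)\ge0$, gives
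$$\alpha\langle\hat g_k,\tilde z-x^*\rangle\le\psi(x^*)+\frac{(1+\alpha)\mu}2\big(\|\tilde z-z_k\|^2-\|z_k-x^*\|^2\big).\tag{14}$$
Since $\tilde z-z_k=\frac{\alpha}{(1+\alpha)\mu}(\hat g_k-\bar c^{k-1})$, (12) gives $\frac{(1+\alpha)\mu}2\mathbb E\|\tilde z-z_k\|^2\le W_k/(8\beta)$.

Every convex $\beta$-smooth $f$ satisfies [27, Theorem 2.1.5]
$$\|\nabla f(u)-\nabla f(v)\|^2\le2\beta\big(f(u)-f(v)-\langle\nabla f(v),u-v\rangle\big).$$
With (11), this gives $-B_k\le E_{k-1}/(2\beta)-W_k/(4\beta)$.

Set $V_k=\Delta_k+\frac\mu2\|z_k-x^*\|^2+E_k/(2\beta)$. Insert the expectation of (14) into (13), and use $E_k\le W_k/16$:
$$(1+\alpha)\,\mathbb EV_k\le V_{k-1}+\frac{W_k}\beta\Big(\frac18+\frac{1+\alpha}{32}-\frac14\Big)\le V_{k-1}.$$
Iterating proves (b). □

## Appendix C: Proofs for Section 4.4

**Theorem 3.** Since $\eta\beta<1$, we have $\tau_*>2$, so $m\ge3$. Let $l=\tau-m>m$ and $r_j=1-\eta h_j=(1-\chi)\cos^2(\pi/j)$. Because $m\ge\tau_*$, we have $0<h_l<h_m\le\beta$. Define
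$$f(x)=\begin{cases}h_mx^2/2,&x\ge0,\\ h_lx^2/2,&x\le0.\end{cases}$$
This loss is $\beta$-smooth and strongly convex. Let $M_j(x,y)=((1+\gamma)r_jx-\gamma y,\ r_jx)$. Then $\Phi=M_m$ on $\{x\ge0\}$ and $\Phi=M_l$ on $\{x\le0\}$.

By the computation in Appendix A, $M_j$ has eigenvalues $\sqrt{\gamma r_j}\exp(\pm\mathrm i\pi/j)$. It is therefore linearly conjugate to a scaled rotation through $\pi/j$. In particular, $M_j^j=-\lambda_jI$, where $\lambda_j=(\gamma r_j)^{j/2}$.

For every $j$, we have $M_j(0,-1)=(\gamma,0)$. These two vectors span the cone $C=\{x\ge0,\ y\le0\}$. In the rotation coordinates, $C,M_jC,\dots,M_j^{j-1}C$ are consecutive sectors of angle $\pi/j$. So they tile the half-plane $\{x\ge0\}$, and their negatives tile $\{x\le0\}$.

Consequently, an orbit from $s\in C$ follows $M_m$ for $m$ iterations and reaches $-\lambda_ms\in-C$. It then follows $M_l$ for $l$ iterations and reaches $\lambda_m\lambda_ls$. The cones $\Phi^tC$, $0\le t<\tau$, cover the plane. Since $\Phi$ is positively homogeneous and commutes with $\Phi^\tau$,
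$$\mathcal R=\lambda_m\lambda_lI\quad\text{on }\mathbb R^2.$$

The round map of $\tilde f(x)=f(-x)$ is the conjugate of $\mathcal R$ by $-I$, which equals $\mathcal R$. Translating both losses by the same amount preserves this equality.

Put $a=\delta/\beta$. The first federation has equal weights and losses $f(x+a)$, $f(x-a)$. The second has losses $\tilde f(x+a)$, $\tilde f(x-a)$. Both satisfy $|F_i'-F'|\le\beta a=\delta$, and corresponding workers give identical replies.

Solving $h_m(x+a)+h_l(x-a)=0$ shows that the first minimizer is $-\xi$, where $\xi=a(h_m-h_l)/(h_m+h_l)$. The second is $+\xi$. The output has the same law in both federations, and $|w+\xi|+|w-\xi|\ge2\xi$. □

**Corollary 1.** If $\eta\beta\le\chi$, apply Theorem 2(a) and output a uniformly random iterate. Otherwise apply Theorem 3, in which $|F'(w)|\ge h_l|w-x^*|$.

If $\eta\beta\ge2\chi$, then (5) gives $\tau_*\le\pi\sqrt{2/(\eta\beta)}$. Hence $2\lceil\tau_*\rceil<12/\sqrt{\eta\beta}$. Finally, $S\le\tau$, so every $\tau\le0.7/\sqrt{\eta\beta}$ is short. □

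**Proposition 1.** Take equal weights and $F_i(x)=(1-r_i)x^2/(2\eta)-b_ix$, with $r_i\in[1-\eta\beta,1)$. A reply is a linear function of $(y^{\tau-1},y^\tau)$. Each $y^t$ is a term independent of $b_i$ plus $\eta b_iA_t(r_i)$, where $A_t=U_1+\dots+U_t$ is a polynomial of degree $t-1$.

For $\tau\ge3$, the polynomials $1,A_{\tau-1},A_\tau$ are linearly independent. Choose $r_1,r_2,r_3$ so that their evaluation matrix is invertible. Then choose $b$ with
$$\sum_ib_iA_{\tau-1}(r_i)=\sum_ib_iA_\tau(r_i)=0,\qquad\sum_ib_i\ne0.$$
The federations with coefficients $b$ and $-b$ give the same average reply to every shared state. Their minimizers $\pm\eta\sum_ib_i/\sum_i(1-r_i)$ differ. □

## Appendix D: Proof of Theorem 4

Let $f$ and $\tilde f$ have the same round map $\mathcal R$. Then $\mathcal R$ commutes with both $\Phi$ and $\tilde\Phi$.

**Step 1: the gradients agree somewhere.** Let $Y(x)$ be the momentum coordinate of $\mathcal R(x,0)$. Let $P(v)=y'-(x'-y')/\gamma$, where $(x',y')=\mathcal R((1+\gamma)v,v)$. Commutation and (2) give
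$$P\circ G=Y=P\circ\tilde G.$$

Since $\eta\beta<1$, the contraction principle shows that $G$ is a bijection. Define $u_0=0$ and $G(u_{k+1})=\tilde G(u_k)$. Then $Y(u_{k+1})=Y(u_k)$. By (7), $\|Y(x)-Sx\|\le\eta\rho\tau S$ for every $x$. So $(u_k)$ is bounded.

The functions $\phi=\frac12\|\cdot\|^2-\eta f$ and $\tilde\phi=\frac12\|\cdot\|^2-\eta\tilde f$ are $(1-\eta\beta)$-strongly convex, with gradients $G$ and $\tilde G$. Add the strong convexity inequality for $\phi$ based at $u_{k+1}$ to that for $\tilde\phi$ based at $u_k$. The linear terms cancel, leaving
$$(\phi-\tilde\phi)(u_k)-(\phi-\tilde\phi)(u_{k+1})\ge(1-\eta\beta)\|u_{k+1}-u_k\|^2.$$
Boundedness now implies $u_{k+1}-u_k\to0$. Any accumulation point $u$ therefore satisfies $G(u)=\tilde G(u)$.

**Step 2: the gradients agree everywhere.** For every $y$, we have $\Phi(u,y)=\tilde\Phi(u,y)$. Commutation gives $\Phi(\mathcal R(u,y))=\tilde\Phi(\mathcal R(u,y))$. So the gradients agree at the model coordinate of $\mathcal R(u,y)$.

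By (8), this coordinate is $u+\gamma S(u-y)+b(y)$, with $b$ bounded and continuous. Given any $x$, the map
$$y\mapsto u+\frac{u-x+b(y)}{\gamma S}$$
is continuous and has bounded range. By Brouwer's theorem it has a fixed point. For that $y$, the model coordinate equals $x$. Hence $\nabla f=\nabla\tilde f$.

**Step 3: finitely many rounds suffice for each accuracy.** Fix a dense sequence of states $s_1,s_2,\dots$. We claim that for all $\varepsilon,R>0$ there is a $K$ with the following property. Any two admissible losses with equal replies on $s_1,\dots,s_K$ have gradients within $\varepsilon$ on the ball $\|x\|\le R$.

If not, take a violating pair for each $K$, normalized to vanish at the origin. By Arzelà–Ascoli, along a subsequence the losses and their gradients converge locally uniformly to an admissible pair. The limiting gradients differ somewhere. The limiting round maps agree on a dense set, and hence everywhere. This contradicts Step 2.

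For $j=1,2,\dots$, the aggregator takes $\varepsilon=1/j$ and $R=j^2$ and queries the corresponding states. It selects admissible losses consistent with the replies. It then outputs a point of the ball that minimizes the norm of their averaged gradient.

A minimizer of $F(x)+\varepsilon\|x\|$ has $\|\nabla F\|\le\varepsilon$ and norm at most $j(F(0)-\inf F)$. For large $j$ it lies in the ball. The output then satisfies $\|\nabla F\|\le3/j$. □

## Appendix E: Proof of Theorem 5

Write $f=F_i$ and $b=\eta\rho\tau S$. Fix $1\le t<\tau$. By (8), both $x^t$ and $\hat x^t$ lie within $b$ of $Z=x+\gamma S_t\Lambda\zeta$. The point $Z$ is uniform on a cube of side at least $\gamma\Lambda$.

Let $v$ be a coordinate vector and $s>0$. Put $\psi(z)=(f(z+sv)-f(z))/s$, so that $|\psi|\le\rho$. For $\|u-Z\|\le b$, convexity and the Lipschitz bound give
$$\psi(Z-sv)-\frac{2\rho b}s\le\langle\nabla f(u),v\rangle\le\psi(Z)+\frac{2\rho b}s.$$
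The laws of $Z$ and $Z-sv$ differ by at most $s/(\gamma\Lambda)$ in total variation. Therefore
$$\mathbb E\big|\langle\nabla f(\hat x^t)-\nabla f(x^t),v\rangle\big|\le\frac{2\rho s}{\gamma\Lambda}+\frac{4\rho b}s.$$
With $s=\sqrt{2b\gamma\Lambda}$, the right side equals $4\sqrt2\,\rho\sqrt{b/(\gamma\Lambda)}$. Summing over coordinates and over $t$ in (9) proves (10).

For the rate we use [26, Proposition 2]. On a convex $\beta$-smooth function with minimizer $x^*$, the accelerated gradient method with step $1/\beta$, momentum $(k-1)/(k+2)$ and gradient errors $e_k$ satisfies
$$F(w_K)-F(x^*)\le\frac{2\beta}{(K+1)^2}\Big(\|w_0-x^*\|+\frac2\beta\sum_{k=1}^Kk\|e_k\|\Big)^2.$$

The aggregator runs this method with the averaged contrasts as gradients, at a cost of two rounds each. By (10), it can choose $\Lambda$ at iteration $k$, polynomial in $k$, $d$ and $1/q$, so that $\mathbb E\|e_k\|\le\beta qD/(4k^3)$. Then $\frac2\beta\sum_kk\|e_k\|$ has expectation at most $qD$. By Markov's inequality, it is at most $D$ with probability at least $1-q$. This gives the stated bound. □
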